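# Critical Moments for Distributed Learning with Error Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which moment of the compression error must contract for Compressed ADMM-Tracking Gradient to converge almost surely. The critical order is $2$ for smooth nonconvex costs and $1$ for convex costs. It is $1/2$ for Polyak–Łojasiewicz costs and for Morse costs with linearly growing gradient. All three values are sharp on every connected graph: below them, an unbiased and linearly bounded compressor makes the iterates almost surely unbounded for all sufficiently small step sizes. In particular, timescale separation can fail although the fast subsystem is almost surely exponentially stable, and reducing the step size can turn convergence into divergence.

## I. Introduction

In distributed learning, $N$ agents train a common model by exchanging messages with their neighbors. They aim to solve

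$$\min_{x\in\mathbb R^n} f(x),\qquad f(x):=\sum_{i=1}^N f_i(x),\tag{1}$$

where only agent $i$ knows the smooth loss $f_i$. Messages are often compressed, and error feedback keeps the compression from spoiling exact convergence. Carnevale and Bastianello [1] added these two mechanisms to ADMM-Tracking Gradient [2] and proved almost sure convergence by stochastic timescale separation. Their conclusion concerns individual trajectories, whereas their hypothesis asks the compression error to contract in mean square. We ask *which moment of the compression error almost sure convergence actually requires*.

Mean-square contraction is the standard hypothesis on compressors in error feedback [3]–[5], including recent asymptotic results for nonsmooth costs [6]. Other recent works sharpen the rates [7], admit locally and globally bounded compressors [8], or allow heavy-tailed gradient noise [9]. General timescale separation theorems give sufficient conditions for convergence [10], [11]. To our knowledge, none of these works identifies a critical moment. The question matters for compressors that are accurate only with high probability, such as sketches [12], because rare large errors dominate the second moment.

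Our main contribution is to find the critical moment of the algorithm of [1] for three classes of costs.

| Costs | Critical moment | Obstruction below it |
|---|---|---|
| Nondegenerate | $1/2$ | Error bursts outpace descent |
| Convex | $1$ | A flat minimum |
| Smooth nonconvex | $2$ | A bounded valley of infinite length |

For sufficiency, we follow the decomposition of [1] with Lyapunov functions of fractional degree. For necessity, we exploit the fact that error feedback multiplies successive relative errors, which creates power-law tails as in Kesten's recursion [13]. The closest precedent for the value $1/2$ comes from statistical mechanics. Derrida and Hilhorst [14] predicted that certain positive random $2\times2$ matrices with coupling $\gamma$ and tail index $\kappa<1$ have a Lyapunov exponent of order $\gamma^{2\kappa}$. This was proved in [15] under regularity assumptions. Our errors are signed and act on a network, so we give a separate argument. The nonconvex example is inspired by Whitney's function that is not constant on an arc of critical points [16].

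*Notation:* $\|\cdot\|$ is the Euclidean norm and $\Delta a^t:=a^{t+1}-a^t$. A sequence is $\kappa$-summable if $\sum_t\|a^t\|^\kappa<\infty$. For $x=\mathrm{col}(x_1,\dots,x_N)$, we write $\bar x:=\frac1N\sum_ix_i$ and $x_\perp:=x-\mathbf 1\bar x$, where $\mathbf 1$ stacks $N$ copies. We set $\hat p:=\min\{p,1\}$. The letters $k,K$ denote positive constants that may change from line to line. They never depend on the time, the state, or the step size $\gamma$.

## II. Problem Description and Preliminaries

### A. Problem Setup

The agents communicate over a connected undirected graph with $N\ge2$ nodes. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. A *link* is an ordered pair of neighbors, and there are $\mathbf d:=\sum_id_i$ links. We keep the hypothesis of [1] on the costs.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f$ is radially unbounded. □

Let $f^\star:=\min f$. We consider three classes of costs, all subject to Assumption 1.

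- $\mathcal P_2$ imposes nothing further.
- $\mathcal P_1$ requires $f$ to be convex.
- $\mathcal P_{1/2}$, the *nondegenerate* class, requires one of two conditions:
  - **(PL)** $\|\nabla f\|^2\ge2\mu(f-f^\star)$ for some $\mu>0$.
  - **(Morse)** Each $f_i$ is $C^2$, $\nabla^2f$ is invertible at every stationary point, and $\liminf_{\|x\|\to\infty}\|\nabla f(x)\|/\|x\|>0$.

The Morse condition allows saddle points and spurious local minima. We measure optimality by

$$\phi(x):=\|\nabla f(\bar x)\|+\|x_\perp\|,\qquad \mathcal X^\star:=\{x\in\mathbb R^{Nn}:\phi(x)=0\}.$$

### B. Compressed ADMM-Tracking Gradient

Fix $\rho,\delta>0$ and $\alpha,\gamma\in(0,1)$. Put $v_i(x_i):=\mathrm{col}(x_i,\nabla f_i(x_i))$ and $D:=[\,I_n\ \ {-\delta I_n}\,]$. The method of [1, Alg. 2] is

$$\begin{aligned}
q_i^t&=\frac{1}{1+\rho d_i}\Big(v_i(x_i^t)+\sum_{j\in\mathcal N_i}z_{ij}^t\Big),\\
x_i^{t+1}&=x_i^t+\gamma\,(Dq_i^t-x_i^t),\\
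b_{ij}^t&=-z_{ij}^t+2\rho q_i^t,\\
m_{ij}^{t+1}&=m_{ij}^t+\mathcal C_i(b_{ij}^t-m_{ij}^t),\\
z_{ij}^{t+1}&=(1-\alpha)z_{ij}^t+\alpha m_{ji}^t .
\end{aligned}\tag{2}$$

Only the output of the compressor $\mathcal C_i$ is transmitted. The receiver uses it to maintain an identically initialized copy of $m_{ij}$. Initial conditions are deterministic, and every compressor call uses fresh independent randomness.

## III. Critical Moments of Error Feedback

We call the compressors *$p$-contractive*, with $p>0$, when they satisfy the following condition.

**Assumption 2.** There are a norm $|\cdot|$ on $\mathbb R^{2n}$, $c\in(0,1)$, and $L_{\mathcal C}>0$ such that, for all $i$ and $v$,

$$\mathbb E|\mathcal C_i(v)-v|^p\le(1-c)|v|^p,\qquad |\mathcal C_i(v)|\le L_{\mathcal C}|v|\ \text{ a.s.}\qquad\square$$

By Jensen's inequality, the condition weakens as $p$ decreases. The hypothesis of [1] is the Euclidean case with $p=2$, together with unbiasedness.

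**Theorem 1.** Fix the graph, $\rho,\delta>0$, and $p^\star\in\{1/2,1,2\}$. Let the costs belong to $\mathcal P_{p^\star}$ and let the compressors be $p^\star$-contractive. Then there is $\bar\alpha>0$ with the following property. For each $\alpha\in(0,\bar\alpha)$ there is $\bar\gamma>0$ such that, for all $\gamma\in(0,\bar\gamma)$ and all initial conditions,

$$\lim_{t\to\infty}\operatorname{dist}(x^t,\mathcal X^\star)=0\quad\text{a.s.}$$

Under (PL), $\phi(x^t)$ decays geometrically, almost surely. □

The case $p^\star=2$ is essentially [1, Th. 1] without unbiasedness, and we include it for completeness.

One family of compressors proves all three converses. For $n\ge3$, $M>1$, and $\kappa>0$, let

$$\mathcal C(v):=v+M\|v\|\,\beta\,\omega,\qquad \mathbb P(\beta=1)=1-\mathbb P(\beta=0)=\varepsilon:=M^{-\kappa}.\tag{3}$$

Here $\omega$ is independent of $\beta$ and uniform on the unit sphere in the first three coordinates. We say that a call *fails* if $\beta=1$. This compressor is unbiased and linearly bounded, and it is $p$-contractive for every $p<\kappa$. For large $M$, it is exact with probability close to one.

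**Theorem 2.** Fix the graph, $\rho,\delta>0$, $p^\star\in\{1/2,1,2\}$, $\kappa\in(0,p^\star)$, and $M>1$. There are a dimension $n$, costs in $\mathcal P_{p^\star}$ with $\mathcal X^\star$ bounded, and an initial condition with the following property. For every $\alpha\in(0,1)$ there is $\bar\gamma>0$ such that, for all $\gamma\in(0,\bar\gamma)$, algorithm (2) with compressor (3) satisfies

$$\sup_t\|x^t\|=\infty\quad\text{a.s.}\qquad\square$$

Given $p<p^\star$, we may take $\kappa\in(p,p^\star)$. Hence **$p$-contractivity guarantees almost sure convergence on $\mathcal P_{p^\star}$, in the sense of Theorem 1, if and only if $p\ge p^\star$.** Restricting to unbiased compressors does not change the thresholds. The theorems are proved in Sections IV and V.

**Remark 1.** Round each entry at random and without bias to one of the two adjacent signed powers of $8$. For a scalar $v\in[1,8]$,

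$$\mathbb E|\mathcal C(v)-v|=\tfrac27(v-1)(8-v)\le\tfrac27(9-4\sqrt2)\,v<0.96\,v .$$

This quantizer is therefore $1$-contractive in the $\ell_1$ norm, and Theorem 1 covers it on $\mathcal P_1$ and $\mathcal P_{1/2}$. It is not $2$-contractive in any norm, since $\mathbb E|\mathcal C(2)-2|^2=6>4$. □

**Remark 2.** Theorem 2 concerns algorithm (2) as it stands, and a simple safeguard removes the obstruction. Let the sender replace $\mathcal C_i(v)$ by $0$ whenever $X:=|\mathcal C_i(v)-v|/|v|$ exceeds $1$. Since $\mathbb E\min\{X,1\}^2\le\mathbb EX^p$ for $p\le2$, every $p$-contractive compressor becomes $2$-contractive. The bias this introduces is allowed in Theorem 1. □

## IV. Algorithm Analysis

We first split (2) into a slow and a fast subsystem. We then bound each of them in the $p$-th moment and combine the bounds.

### A. Two-Time-Scale Form

The coordinates below are those of [1], [2], up to notation. Let $(Aq)_{ij}:=q_i$, $(Pz)_{ij}:=z_{ji}$, and $(Hq)_i:=q_i/(1+\rho d_i)$. Put $v^t:=\mathrm{col}(v_i(x_i^t))_i$ and $R:=2\rho AHA^\top-I$. Then

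$$b^t=Rz^t+2\rho AHv^t,\tag{4}$$

and $AH$ is injective.

The symmetric matrix $R$ equals $-I$ on $\ker A^\top$. Its other eigenvalues are $(\rho d_i-1)/(\rho d_i+1)\in(-1,1)$. Thus $T:=PR$ is nonexpansive, and every $z\in\mathcal S:=\ker(I-T)$ satisfies $A^\top z=0$ and $Pz=Rz=-z$. It follows that $\mathcal S^\perp$ is $T$-invariant and contains the range of $PA$. Let $\Pi$ be the orthogonal projector onto $\mathcal S^\perp$.

Given $v$, let $Zv$ be the unique $z\in\mathcal S^\perp$ with $(I-T)z=2\rho PAHv$. In terms of $q=H(v+A^\top z)$, this equation reads $z_{ij}+z_{ji}=2\rho q_j$ on every link. All $q_i$ therefore coincide. Summing $(1+\rho d_i)q_i=v_i+\sum_jz_{ij}$ over $i$ shows that their common value is $\bar v$.

Define the consensus error, the compressor input, and the compression error by

$$\zeta^t:=\Pi z^t-Zv^t,\qquad e^t:=b^t-m^t,\qquad \xi_{ij}^t:=\mathcal C_i(e_{ij}^t)-e_{ij}^t .$$

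Then $m^{t+1}=b^t+\xi^t$ and $Pb^t-z^t=(T-I)\zeta^t$. With $B:=(I_N\otimes D)HA^\top$ and

$$F(x):=-x_\perp-\frac\delta N\,\mathbf 1\sum_i\nabla f_i(x_i),$$

algorithm (2) becomes

$$\begin{aligned}
x^{t+1}&=x^t+\gamma F(x^t)+\gamma B\zeta^t,\\
\zeta^{t+1}&=(1-\alpha)\zeta^t+\alpha T\zeta^t-\alpha\Pi Pe^t-Z\Delta v^t,\\
e^{t+1}&=\Delta b^t-\xi^t,
\end{aligned}\tag{5}$$

where

$$\Delta b^t=R\Delta z^t+2\rho AH\Delta v^t,\qquad \Delta z^t=\alpha\big((T-I)\zeta^t-Pe^t\big).\tag{6}$$

Assumption 1 gives $\|F(x)\|\le K\phi(x)$ and $\|\Delta v^t\|\le K\|\Delta x^t\|$.

Let $\mathcal F_t$ be generated by the randomness used before iteration $t$, and let $\mathbb E_t,\mathbb P_t$ denote conditioning on it. By (2), the variables $z^{t+1}$, $x^{t+1}$, $x^{t+2}$, and $\Delta b^t$ are all $\mathcal F_t$-measurable.

### B. Boundary Layer System

The boundary layer system is the $(\zeta,e)$ part of (5) with $x$ frozen. The next lemma treats $\Delta x^t$ as an input to it.

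**Lemma 1.** Let the compressors be $p$-contractive with $p\in(1/2,2]$. For every sufficiently small $\alpha$, there are $k_1,k_2>0$, independent of $\gamma$, such that $U^t:=\|\zeta^t\|^p+\sqrt\alpha\sum_{(i,j)}|e_{ij}^t|^p$ satisfies

$$\mathbb E_tU^{t+1}\le(1-k_1)U^t+k_2\|\Delta x^t\|^p.\qquad\square$$

The proof is in Appendix A.

### C. Reduced System

The reduced system is $x^{t+1}=x^t+\gamma F(x^t)$. The class of costs determines the degree of the Lyapunov function that we can build for it.

**Lemma 2.** Assume one of the following:

- the costs are in $\mathcal P_{1/2}$ and $p\in(1/2,1)$;
- the costs are in $\mathcal P_1$ and $p\in(1,2)$;
- the costs are in $\mathcal P_2$ and $p=2$.

Then there are a continuous, radially unbounded $W\ge0$ and $k_3,k_4>0$ such that, for all sufficiently small $\gamma$ and all $x,u\in\mathbb R^{Nn}$,

$$W(x+\gamma F(x)+\gamma u)\le W(x)-k_3\gamma\,\phi(x)^p+k_4\gamma^{\hat p}\|u\|^p.\tag{7}$$

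In the first case, under (PL), we also have $W\le K\phi^p$. □

The proof is in Appendix B.

### D. Proof of Theorem 1

The relative error $X$ of a compressor is at most $1+L_{\mathcal C}$. Hence $\mathbb EX^p\le(1+L_{\mathcal C})^{p-p^\star}(1-c)$ for $p\ge p^\star$, so the compressors are $p$-contractive for $p$ slightly above $p^\star$. We can thus choose $p$ for which both lemmas apply, taking $p=2$ when $p^\star=2$.

Fix $\alpha$ as in Lemma 1 and let $V^t:=W(x^t)+\sqrt\gamma\,U^t$. Since $\|\Delta x^t\|^p\le K\gamma^p(\phi(x^t)^p+U^t)$, the lemmas with $u=B\zeta^t$ give

$$\mathbb E_tV^{t+1}\le V^t-\big(k_3\gamma-K\gamma^{p+1/2}\big)\phi(x^t)^p-\big(k_1\sqrt\gamma-K\gamma^{\hat p}\big)U^t .$$

Because $p>1/2$, for small $\gamma$ we obtain

$$\mathbb E_tV^{t+1}\le V^t-k\gamma\big(\phi(x^t)^p+U^t\big).\tag{8}$$

The nonnegative supermartingale $V^t$ converges almost surely, so $x^t$ is almost surely bounded. Moreover, $\sum_t\mathbb E\,\phi(x^t)^p<\infty$, so $\phi(x^t)\to0$ almost surely. Every limit point of $x^t$ therefore lies in $\mathcal X^\star$.

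Under (PL), $V^t\le K(\phi(x^t)^p+U^t)$. By (8), $\mathbb EV^t$ and $\mathbb E\,\phi(x^t)^p$ decay geometrically. Markov's inequality and the Borel–Cantelli lemma give the almost sure rate. ∎

## V. Divergent Instances

In this section we prove Theorem 2. All agents use compressor (3). We write $\hat e^t:=\max_{(i,j)}\|e_{ij}^t\|$. A prescribed link is the only one to fail in a given iteration with probability $\varepsilon_0:=\varepsilon(1-\varepsilon)^{\mathbf d-1}$.

### A. A Necessary Condition for Boundedness

**Lemma 3.** Let $\omega$ be uniform on the unit sphere of a three-dimensional subspace, and let $r>0$.

(a) For every vector $a$, we have $\mathbb E\|a+r\omega\|^{-1/2}\le r^{-1/2}$ and $\mathbb E\|a+r\omega\|^\kappa\ge r^\kappa$.

(b) For every $a\neq0$ in that subspace,

$$\mathbb E\|a+r\omega\|^{-1/2}\le\|a\|^{-1/2}\Big(1-\tfrac1{24}\min\{1,r/\|a\|\}^2\Big).\qquad\square$$

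**Lemma 4.** Almost surely on the event $\{\sup_t\|x^t\|<\infty\}$, the sequence $e^t$ is bounded and $\Delta b^t$ is $\kappa$-summable. □

Both lemmas are proved in Appendix C.

### B. The Case $p^\star=1/2$

Let $n=3$, $f_i(x)=\|x\|^2/(2\delta)$, $\gamma\le\alpha/2$, and $\lambda:=1-\gamma$. Start from $z^0=m^0=0$ and a common $x_i^0\ne0$. We show that the slow mode, which contracts at rate $\gamma$, receives large kicks at a rate of about $\gamma^{2\kappa}$.

*Step 1: the slow mode.* Put $u_i:=\sum_jDz_{ij}$, $u_\Sigma:=\sum_iu_i$, $m_\Sigma:=\sum_{(i,j)}Dm_{ij}$, and $\Xi:=\sum_{(i,j)}D\xi_{ij}$. Since $Dv_i=0$, algorithm (2) gives

$$\begin{aligned}
x_i^{t+1}&=\lambda x_i^t+\frac{\gamma u_i^t}{1+\rho d_i},\qquad u_\Sigma^{t+1}=(1-\alpha)u_\Sigma^t+\alpha m_\Sigma^t,\\
m_\Sigma^{t+1}&=-u_\Sigma^t+\sum_i\frac{2\rho d_i\,u_i^t}{1+\rho d_i}+\Xi^t .
\end{aligned}$$

Define

$$w^t:=\sum_i\pi_ix_i^t+\gamma\Big(\frac\lambda\alpha u_\Sigma^t+m_\Sigma^t\Big),\qquad \pi_i:=\Big(1+\frac{\lambda(\alpha-\gamma)}\alpha\Big)(1+\rho d_i)-2\rho d_i .$$

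Substituting and using $\lambda(\alpha-\gamma)+\lambda(1-\alpha)=\lambda^2$, we find

$$w^{t+1}=\lambda w^t+\gamma\,\Xi^t.\tag{9}$$

For small $\gamma$ we have $w^0\ne0$, because $\pi_i\to2$ as $\gamma\to0$.

Let $Y^t:=\lambda^{t/2}\|w^t\|^{-1/2}$. Condition on the set of failing links and apply Lemma 3(b) to each in turn. We keep the strict gain only when a link attaining $\hat e^t$ fails alone. This yields

$$\mathbb E_tY^{t+1}\le Y^t-G^t,\qquad G^t:=\frac{\varepsilon_0}{24}\,Y^t\min\Big\{1,\frac{\gamma\hat e^t}{\|w^t\|}\Big\}^2.\tag{10}$$

In particular, $w^t\neq0$ almost surely.

*Step 2: the slow mode excites the compressors.* We claim that there is $k_0>0$, independent of $\gamma$, such that

$$\eta:=\max\{\hat e^t,\hat e^{t+1},\hat e^{t+2}\}\ge k_0\gamma\|w^t\|.\tag{11}$$

Write $\mathsf La^t:=\Delta a^{t+1}-(1-\alpha)\Delta a^t$. For $s\in\{t,t+1\}$, both $\Delta m^s=e^s+\xi^s$ and $\Delta b^s=e^{s+1}+\xi^s$ are $O(\eta)$. Hence $\mathsf Lm^t$, $\mathsf Lb^t$, and $\mathsf Lz^t=\alpha P\Delta m^t$ are $O(\eta)$. By (4) and the injectivity of $AH$, so is $\mathsf Lx^t$. The coefficients of $w$ are bounded uniformly in $\gamma$, so $\mathsf Lw^t=O(\eta)$. On the other hand, (9) gives $\mathsf Lw^t=-\gamma(\alpha-\gamma)w^t+O(\eta)$. This proves (11).

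*Step 3: bursts.* Let $J$ be the least positive integer with $M^J\ge4/(k_0\gamma^2)$. Then $J=O(\log(1/\gamma))$ and $\varepsilon^J\ge k\gamma^{2\kappa}$.

Fix $t$. By (11), there is a stopping time $\theta_1\in\{t,t+1,t+2\}$ at which some link has $\|e_{ij}^{\theta_1}\|\ge k_0\gamma\|w^t\|$. With conditional probability $\varepsilon^J$, this link fails at each of the iterations $\theta_1,\dots,\theta_1+J-1$. Given this event, the directions $\omega$ remain independent and uniform. Applying Lemma 3(a) $J$ times to the last line of (5) bounds the conditional mean of $\|e_{ij}^{\theta_1+J}\|^{-1/2}$ by $(M^J\|e_{ij}^{\theta_1}\|)^{-1/2}$. By Markov's inequality, with conditional probability at least $1/2$,

$$\|e_{ij}^{\theta_1+J}\|\ge\tfrac14M^J\|e_{ij}^{\theta_1}\|\ge\|w^t\|/\gamma .$$

Thus $\theta:=\inf\{s\ge t:\gamma\hat e^s\ge\|w^t\|\}$ satisfies

$$\mathbb P_t(\theta\le t+J+2)\ge k\gamma^{2\kappa}.\tag{12}$$

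*Step 4: growth.* On the event in (12), equation (9) and the definition of $\theta$ give

$$\|w^\theta\|\le\big(1+\mathbf dM(J+2)\big)\|w^t\|.$$

Also $\lambda^{J+2}\ge1/2$ for small $\gamma$. Hence $G^\theta\ge kJ^{-5/2}Y^t$ on this event. Summing (10) over $J+3$ iterations and using (12), we obtain

$$\mathbb E_t\|w^{t+J+3}\|^{-1/2}\le(1+K\gamma J)\big(1-k\gamma^{2\kappa}J^{-5/2}\big)\|w^t\|^{-1/2}.$$

Since $2\kappa<1$, the factor is below $1$ for small $\gamma$. Therefore $\|w^t\|\to\infty$ almost surely along the multiples of $J+3$. By (11), $e^t$ is unbounded, and by Lemma 4 so is $x^t$. ∎

**Remark 3.** In this example, the reduced system is globally exponentially stable. For large $M$, the boundary layer system is almost surely exponentially stable as well. Indeed, its failure-free dynamics are linear and stable (Appendix D). In a suitable norm, an iteration multiplies the state by at most $\varrho<1$ if no link fails, and by at most $KM$ otherwise. Since $\mathbf dM^{-\kappa}\log(KM)\to0$ as $M\to\infty$, the strong law of large numbers gives the claim. Almost sure stability therefore cannot replace the mean-square Lyapunov condition used in [1].

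The same argument applies to the whole system (5), at any tuning $(\alpha,\gamma_0)$ that Theorem 1 provides for exact links. For large $M$, the algorithm thus converges almost surely at $\gamma_0$ and diverges for all sufficiently small $\gamma$. □

### C. The Case $p^\star=1$

For the two remaining cases, split $x=(x',x'')\in\mathbb R^3\times\mathbb R^{n-3}$ and take

$$f_i(x)=\frac1\delta\Big(\frac12\|x'\|^2+h(x'')\Big),\qquad x_i^0=(0,y^0),\qquad z_{ij}^0=m_{ij}^0=\rho v_i(x_i^0).\tag{13}$$

The components associated with $x''$ are transmitted exactly and evolve deterministically. Let $y^t$ be the network average of $x''$ at time $t$.

**Lemma 5.** Let $\nabla h$ be $\frac14$-Lipschitz and $\alpha\in(0,1)$. For all sufficiently small $\gamma$ and all $t$,

$$\|\Delta y^t+\gamma\nabla h(y^t)\|\le\frac\gamma{10}\|\nabla h(y^t)\|.\tag{14}$$

If $\Delta y^t$ is not $\kappa$-summable, then $\sup_t\|x^t\|=\infty$ almost surely. □

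The proof is in Appendix D.

Now let $\kappa<1$, $n=4$, and $y^0=1$. Define $h$ by $h(0)=h'(0)=0$ and $h''(y)=\frac14e^{-1/y^2}$. The costs (13) are in $\mathcal P_1$ and have a unique stationary point. For $y>0$, we have $0<h'(y)\le\frac14ye^{-1/y^2}$. By (14),

$$y^{t+1}=y^t\Big(1-\tau_t\frac{h'(y^t)}{y^t}\Big),\qquad\tau_t\in[0.9\gamma,1.1\gamma].$$

The sequence is positive and decreasing. Its limit is $0$, since otherwise its steps would be bounded away from zero. The product of the factors therefore vanishes, which forces $\sum_th'(y^t)/y^t=\infty$.

For small $y>0$, we have $h'(y)^{1-\kappa}\le y$, that is, $h'(y)/y\le h'(y)^\kappa$. Thus $\Delta y^t$ is not $\kappa$-summable, and Lemma 5 applies. ∎

### D. The Case $p^\star=2$

**Lemma 6.** For each $\kappa\in(0,2)$, there are a dimension, a point $y^0$, and a radially unbounded function $h$ with the following properties. The gradient $\nabla h$ is $\frac14$-Lipschitz, and its zero set is bounded. Moreover, no sequence that starts at $y^0$ and satisfies (14) with $\gamma\in(0,1)$ has $\kappa$-summable increments. □

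The proof is in Appendix E. Inserting this $h$ in (13) and applying Lemma 5 completes the proof of Theorem 2. ∎

## VI. Conclusions

We showed that the critical moments for almost sure convergence of Compressed ADMM-Tracking Gradient are $1/2$, $1$, and $2$ on nondegenerate, convex, and general smooth costs. These are worst-case thresholds: compressor (3) is designed to isolate the effect of tails, and a particular practical compressor may behave better. Our nonconvex example is not analytic, and its dimension grows as $\kappa\uparrow2$. The critical moments for real-analytic costs and in fixed dimension remain open.

## Appendix

### A. Proof of Lemma 1

Here the constants $k,K$ are also independent of $\alpha\le1/2$. For $a,a'\ge0$ and $\lambda\in(0,1)$,

$$\big((1-\lambda)a+a'\big)^p\le(1-\lambda/2)\,a^p+\lambda^{\hat p-p}(a')^p.\tag{15}$$

This follows from subadditivity when $p\le1$ and from convexity when $p>1$.

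Since $T$ is nonexpansive and $I-T$ is injective on $\mathcal S^\perp$, every $\zeta\in\mathcal S^\perp$ satisfies

$$\|(1-\alpha)\zeta+\alpha T\zeta\|^2\le\|\zeta\|^2-\alpha(1-\alpha)\|(I-T)\zeta\|^2\le(1-k\alpha)^2\|\zeta\|^2 .$$

Put $S^t:=\sum_{(i,j)}|e_{ij}^t|^p$. By (5) and (15),

$$\|\zeta^{t+1}\|^p\le(1-k\alpha)\|\zeta^t\|^p+K\alpha^{\hat p}S^t+K\alpha^{\hat p-p}\|\Delta x^t\|^p.$$

Choose $\lambda$ with $(1-\lambda)^{-p}(1-c)\le1-c/2$. Then (15) gives $|e_{ij}^{t+1}|^p\le(1-\lambda)^{-p}|\xi_{ij}^t|^p+K|\Delta b_{ij}^t|^p$. By Assumption 2 and (6),

$$\mathbb E_tS^{t+1}\le(1-c/2+K\alpha^p)S^t+K\alpha^p\|\zeta^t\|^p+K\|\Delta x^t\|^p.$$

In the resulting bound on $\mathbb E_tU^{t+1}$, the coefficients of $\|\zeta^t\|^p$ and $\sqrt\alpha\,S^t$ are

$$1-k\alpha+K\alpha^{p+1/2}\qquad\text{and}\qquad1-c/2+K\alpha^p+K\alpha^{\hat p-1/2}.$$

Since $p>1/2$, both are below $1$ for small $\alpha$. ∎

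### B. Proof of Lemma 2

Let $x^+:=x+\gamma F(x)+\gamma u$, $g:=\nabla f(\bar x)$, and $\tau:=\gamma\delta/N$. Then $\bar x^+=\bar x+\eta$, where

$$\|\eta+\tau g\|\le K\gamma(\|x_\perp\|+\|u\|),\qquad\|x_\perp^+\|\le(1-\gamma)\|x_\perp\|+\gamma\|u\|.\tag{16}$$

*Reduction for $p>1$.* Suppose that a continuous, radially unbounded $\Psi\ge0$ satisfies

$$\Psi(\bar x+\eta)\le\Psi(\bar x)-k\tau\|g\|^p+K\|g\|^{p-1}\|\eta+\tau g\|+K\|\eta\|^p.\tag{17}$$

By (16), Young's inequality, and $\gamma^p=o(\gamma)$, there is $K_1$ such that, for small $\gamma$,

$$\Psi(\bar x^+)\le\Psi(\bar x)-k\gamma\|g\|^p+K_1\gamma(\|x_\perp\|^p+\|u\|^p).$$

By convexity, $\|x_\perp^+\|^p\le(1-\gamma)\|x_\perp\|^p+\gamma\|u\|^p$. Hence $W:=\Psi(\bar x)+(K_1+1)\|x_\perp\|^p$ satisfies (7).

*General costs.* For $p=2$, the descent lemma gives (17) with $\Psi=f-f^\star$. Call the resulting function $W_2$.

*Convex costs.* We integrate the Pasch–Hausdorff envelopes [17, Ch. 9] over their Lipschitz constant, as in real interpolation:

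$$\Psi_\lambda(\bar x):=\min_y\{f(y)-f^\star+\lambda\|\bar x-y\|\},\qquad\Psi:=\int_0^\infty\Psi_\lambda\,\lambda^{p-3}\,d\lambda .$$

For a minimizer $x^\star$ of $f$, we have $0\le\Psi_\lambda(\bar x)\le\min\{f(\bar x)-f^\star,\lambda\|\bar x-x^\star\|\}$. Since $1<p<2$, the function $\Psi$ is finite and continuous. It is radially unbounded because $\Psi\ge\Psi_1/(2-p)$ and $\Psi_1$ is radially unbounded.

Let $y$ attain the minimum defining $\Psi_\lambda(\bar x)$, and put $g_\lambda:=\nabla f(y)$. If $y=\bar x$, then $g_\lambda=g$ and $\|g\|\le\lambda$. Otherwise $g_\lambda=\lambda(\bar x-y)/\|\bar x-y\|$, and monotonicity of $\nabla f$ gives $(g-g_\lambda)^\top g_\lambda\ge0$. In both cases,

$$\|g_\lambda\|=\min\{\lambda,\|g\|\},\qquad g^\top g_\lambda\ge\|g_\lambda\|^2 .$$

Consider the remainder $\Psi_\lambda(\bar x+\eta)-\Psi_\lambda(\bar x)-g_\lambda^\top\eta$. Testing the minimum with $y+\eta$ bounds it by $NL\|\eta\|^2/2$. It is also at most $2\lambda\|\eta\|$, since $\Psi_\lambda$ is $\lambda$-Lipschitz. Therefore

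$$\begin{aligned}\Psi_\lambda(\bar x+\eta)-\Psi_\lambda(\bar x)\le{}&-\tau\min\{\lambda,\|g\|\}^2+\min\{\lambda,\|g\|\}\,\|\eta+\tau g\|\\&+2\|\eta\|\min\{\lambda,NL\|\eta\|\}.\end{aligned}$$

For $j\in\{1,2\}$, the integral $\int_0^\infty\min\{\lambda,a\}^j\lambda^{p-3}d\lambda$ is a finite positive multiple of $a^{p+j-2}$. Integration thus gives (17).

*PL costs.* The function $\psi:=\sqrt{f-f^\star}$ is Lipschitz, because $\|\nabla f\|^2\le2NL(f-f^\star)$. By (PL), it is comparable to $\|\nabla f\|$. For small $\tau$, the descent lemma gives $\psi(\bar x-\tau g)\le(1-\mu\tau/2)\psi(\bar x)$. By (16), there is $K_1$ with

$$\psi(\bar x^+)\le(1-k\gamma)\psi(\bar x)+K_1\gamma(\|x_\perp\|+\|u\|).$$

Then $W_1:=\psi(\bar x)+2K_1\|x_\perp\|$ is comparable to $\phi$ and satisfies $W_1(x^+)\le(1-k\gamma)W_1(x)+K\gamma\|u\|$. By (15), $W:=W_1^p$ satisfies (7).

*Morse costs.* The set $\mathcal X^\star$ is compact and discrete, hence finite. At $a\in\mathcal X^\star$, the Jacobian $F'(a)$ is block triangular in the coordinates $(\bar x,x_\perp)$. Its diagonal blocks are $-\frac\delta N\nabla^2f(\bar a)$ and $-I$, so it has no eigenvalue on the imaginary axis.

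The Lyapunov equations on its stable and unstable subspaces give quadratic forms $Q_s,Q_u\ge0$ with $Q:=Q_s+Q_u$ positive definite. Along $\dot y=F'(a)y$, they satisfy $\dot Q_s\le-kQ_s$ and $\dot Q_u\ge kQ_u$. Define

$$V_a:=(Q_s-Q_u)\,Q^{p/2-1},\qquad V_a(0):=0 .$$

Then $\partial V_a/\partial Q_s\ge\frac p2Q^{p/2-1}$ and $\partial V_a/\partial Q_u\le-\frac p2Q^{p/2-1}$, so $\dot V_a\le-k\|y\|^p$. The function $V_a$ is homogeneous of degree $p$ and smooth away from $0$. It is therefore $p$-Hölder, with gradient $O(\|y\|^{p-1})$. Since $F$ is $C^1$ and $\phi(x)\le K\|x-a\|$, we get $\nabla V_a(x-a)^\top F(x)\le-k\phi(x)^p$ for $x\ne a$ near $a$.

Next, let $W_0:=(1+W_2)^{p/2}$. It is $p$-Hölder, because $\sqrt{1+W_2}$ is Lipschitz. Letting $\gamma\to0$ in (7) for $W_2$, with $u=0$, gives

$$\nabla W_0^\top F\le-k\phi^2(1+W_2)^{p/2-1}.$$

For large $\|x\|$, the growth condition gives $1+W_2\le K\|x\|^2\le K\phi^2$. The right side is then at most $-k\phi^p$.

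Choose smooth cutoffs $\chi_a$ with disjoint compact supports, each equal to $1$ near $a$, and set

$$W(x):=\Lambda W_0(x)+\sum_{a\in\mathcal X^\star}\chi_a(x)V_a(x-a).$$

The region not covered by the two estimates above lies in a compact set on which $\phi>0$. For large $\Lambda$, the function $W$ is therefore nonnegative, radially unbounded, and $p$-Hölder, and it satisfies $\nabla W^\top F\le-k\phi^p$ outside $\mathcal X^\star$.

Let $x(\cdot)$ solve $\dot x=F(x)$ with $x(0)=x$. Both $\phi$ and $F$ are Lipschitz, and $\|F\|\le K\phi$. Hence, for small $\gamma$, $\phi$ changes by a factor of at most $2$ on $[0,\gamma]$, and $\|x(\gamma)-x-\gamma F(x)\|\le K\gamma^2\phi(x)$. Comparing $x^+$ with $x(\gamma)$ gives

$$W(x^+)\le W(x)-k\gamma\phi(x)^p+K\gamma^{2p}\phi(x)^p+K\gamma^p\|u\|^p .$$

Since $2p>1$, this implies (7). ∎

### C. Proofs of Lemmas 3 and 4

*Lemma 3.* For $a\ne0$ in the subspace, the cosine of the angle between $a$ and $\omega$ is uniform on $[-1,1]$. Put $u:=\min\{\|a\|,r\}/\max\{\|a\|,r\}$. Direct integration gives

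$$\mathbb E\|a+r\omega\|^{-1/2}=\frac{(1+u)^{3/2}-(1-u)^{3/2}}{3u\,\max\{\|a\|,r\}^{1/2}}\le\frac{1-u^2/24}{\max\{\|a\|,r\}^{1/2}} .$$

The inequality holds because $\binom{3/2}{3}=-\frac1{16}$ and $\binom{3/2}{j}<0$ for all odd $j\ge3$. This proves (b) when $r\le\|a\|$. When $r>\|a\|$, use $\sqrt u\,(1-u^2/24)\le23/24$.

Projecting $a$ onto the subspace can only decrease $\|a+r\omega\|$, which gives the first claim in (a). The second follows from Jensen's inequality for the convex map $X\mapsto X^{-2\kappa}$. ∎

*Lemma 4.* By (2), $x_j^{t+3}$ is the sum of an $\mathcal F_t$-measurable vector and

$$\frac{\gamma\alpha}{1+\rho d_j}\sum_{i\in\mathcal N_j}D\xi_{ij}^t .$$

Consider the event that a link attaining $\hat e^t$ fails alone. The symmetry of $\omega$ gives $\mathbb P_t(\|x^{t+3}\|\ge k\gamma\hat e^t)\ge\varepsilon_0/2$.

We use Lévy's Borel–Cantelli lemma [18, §12.15]: if $E_t\in\mathcal F_{t+1}$, then almost surely on $\{\sum_t\mathbb P_t(E_t)=\infty\}$, infinitely many $E_t$ occur. Apply it to $E_t=\{\hat e^t\ge\Lambda,\ \|x^{t+3}\|\ge k\gamma\Lambda\}$ for each $\Lambda\in\mathbb N$. It shows that, almost surely, $x^t$ is unbounded whenever $e^t$ is. This proves the first claim.

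For the second claim, fix a link. By (5), Lemma 3(a), and $\varepsilon M^\kappa=1$,

$$\mathbb E_t\|e_{ij}^{t+1}\|^\kappa\ge\|e_{ij}^t\|^\kappa+(1-\varepsilon)\|\Delta b_{ij}^t\|^\kappa .$$

Let $\theta_\Lambda$ be the first time that $\|e_{ij}^t\|+\|\Delta b_{ij}^t\|>\Lambda$, where $\Lambda\in\mathbb N$ is large enough that $\theta_\Lambda\ge1$. This is a stopping time, and $\|e_{ij}^t\|\le M\Lambda$ for $t\le\theta_\Lambda$. Summing the stopped inequality gives

$$(1-\varepsilon)\,\mathbb E\sum_{t<\theta_\Lambda}\|\Delta b_{ij}^t\|^\kappa\le(M\Lambda)^\kappa .$$

If $e^t$ is bounded, then so is $\Delta b^t=e^{t+1}+\xi^t$, and $\theta_\Lambda=\infty$ for some $\Lambda$. The claim follows. ∎

### D. Proof of Lemma 5

All variables in this proof refer to the components associated with $x''$. They obey (5) with $\xi=0$ and costs $h/\delta$. Thus

$$(\zeta^{t+1},e^{t+1})=\Phi(\zeta^t,e^t)+O(\|\Delta x^t\|)$$

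for a linear map $\Phi$ that does not depend on $\gamma$.

We first show that $\Phi$ is stable. It describes (2) with $v\equiv0$, namely $z^{t+1}=(1-\alpha)z^t+\alpha Pm^t$ and $m^{t+1}=Rz^t$. Along this system, $\|z\|^2+\alpha\|m\|^2$ decreases by at least $\frac{1-\alpha}\alpha\|\Delta z^t\|^2$ per step. Hence $\Delta z^t\to0$ and $e^{t+1}=R\Delta z^t\to0$. By (6), $\zeta^t\to0$ as well. So $\Phi$ contracts some norm by a factor $\varrho<1$.

Let $Y^t$ be that norm of $(\zeta^t,e^t)$, scaled so that $\|B\zeta^t\|\le Y^t$. Put $X^t:=\|x_\perp^t\|$ and $G^t:=\|\nabla h(y^t)\|$. By (5),

$$\begin{gathered}
\|\Delta y^t+\gamma\nabla h(y^t)\|\le\gamma(X^t/4+Y^t),\\
X^{t+1}\le(1-\gamma)X^t+\gamma Y^t,\qquad Y^{t+1}\le\varrho Y^t+K\gamma(G^t+X^t+Y^t).
\end{gathered}$$

Initialization (13) gives $X^0=Y^0=0$. Suppose that $X^t\le G^t/10$ and $Y^t\le G^t/20$. Then (14) holds at time $t$, and hence $G^{t+1}\ge(1-\gamma/2)G^t$. For small $\gamma$,

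$$X^{t+1}\le(1-\gamma/2)\frac{G^t}{10}\le\frac{G^{t+1}}{10},\qquad Y^{t+1}\le\Big(\frac\varrho{20}+2K\gamma\Big)G^t\le\frac{G^{t+1}}{20}.$$

This proves (14) by induction.

Finally, suppose that the full trajectory is bounded with positive probability. By Lemma 4, the deterministic sequence $\Delta b^t=\Delta m^{t+1}$ is $\kappa$-summable. Convolution with a geometric sequence preserves $\kappa$-summability for every $\kappa>0$. Since $\Delta z^{t+1}=(1-\alpha)\Delta z^t+\alpha P\Delta m^t$, the sequence $\Delta z^t$ is $\kappa$-summable. By (4), so are $\Delta v^t$ and $\Delta y^t$. ∎

### E. Proof of Lemma 6

Summability with one exponent implies summability with every larger one, so we may assume $\kappa\in(1,2)$. Choose an integer $\ell\ge2$ with

$$(1+4/\ell)(\kappa-1)\le1.\tag{18}$$

*Step 1: a bounded curve with well-separated turns.* In $\mathbb C^\ell\times\mathbb R\cong\mathbb R^{2\ell+1}$, define for $s\ge1$

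$$\Gamma(s):=\big(e^{\mathrm is},\,e^{\mathrm is^{(\ell-1)/\ell}},\dots,e^{\mathrm is^{1/\ell}},\,s^{-1/\ell}\big),\qquad r(s):=\tfrac1{12}s^{-2/\ell}.$$

We claim that

$$\|\Gamma(s')-\Gamma(s)\|\ge2r(s)\qquad\text{whenever }s'\ge s+1.\tag{19}$$

Put $\sigma:=s^{1/\ell}$, $\sigma':=(s')^{1/\ell}$, and $a_j:=(\sigma')^j-\sigma^j$. If $a_1\ge1$, the last coordinates differ by at least $1/(2\sigma^2)$.

Otherwise, take the largest $j\le\ell$ with $a_j<1$. Then $j<\ell$, and

$$1\le a_{j+1}\le(\sigma+\sigma')a_j\le3\sigma a_j .$$

The corresponding coordinates differ by $|e^{\mathrm ia_j}-1|\ge a_j/2\ge1/(6\sigma)$. In both cases, (19) holds.

*Step 2: a valley along the curve.* Let $\Omega$ be the set of points $y$ such that $\|y-\Gamma(s)\|<r(s)$ for some argument $s>1$ of the first complex coordinate $y_1$. Distinct arguments differ by at least $2\pi$, so (19) makes $s=s(y)$ unique. The set $\Omega$ is open and bounded, and $|y_1|>11/12$ on it. Hence $s(y)$ and $\nu(y):=y-\Gamma(s(y))$ are smooth on $\Omega$, with bounded first and second derivatives.

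Choose a smooth $\Theta\ge0$, compactly supported in the open unit ball, with $\Theta(u)=1+\|u\|^2/2$ for $\|u\|\le1/2$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Set

$$h_0:=\chi(s)\,r(s)^2\,\Theta\big(\nu/r(s)\big)\ \text{ on }\Omega,\qquad h_0:=0\ \text{ elsewhere}.$$

The map $(r,\nu)\mapsto r^2\Theta(\nu/r)$ is homogeneous of degree two. Its first derivatives are $O(r)$, and its second derivatives are bounded. The truncations $(1-\chi(s-S))h_0$ are therefore smooth and compactly supported in $\Omega$, with Hessians bounded uniformly in $S$. They converge uniformly, together with their gradients, as $S\to\infty$. Thus $h_0$ has a globally Lipschitz gradient.

Let $\mathbb B\supset\Omega$ be a closed ball. Put $h:=c_0\,(h_0+\operatorname{dist}(\cdot,\mathbb B)^2)$, with $c_0\in(0,1]$ so small that $\nabla h$ is $\frac14$-Lipschitz. This function is radially unbounded, and all its stationary points lie in $\mathbb B$.

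*Step 3: inexact descent follows the valley.* The slope along the valley is $g(s):=-(r^2)'(s)$, a positive multiple of $s^{-1-4/\ell}$. Let

$$\mathcal R:=\{y\in\Omega: s\ge s_0,\ \|\nu\|\le g(s)\},\qquad y^0:=\Gamma(s_0).$$

We show that $\mathcal R$ is invariant under (14) when $s_0$ is large. The $o(\cdot)$ terms below refer to $s_0\to\infty$ and are uniform in $y\in\mathcal R$ and $\gamma$.

At $y\in\mathcal R$, put $\mathbf t:=(\mathrm ie^{\mathrm is},0,\dots,0)$. Then $\nu\perp\mathbf t$, $\Gamma'(s)=\mathbf t+o(1)$, and $\nabla s=\mathbf t/|y_1|=\mathbf t+o(1)$. Since $g=o(r)$, we have $h_0=r(s)^2+\|\nu\|^2/2$ near $y$. Hence

$$\nabla h_0=\nu-\big(g+\Gamma'(s)^\top\nu\big)\nabla s=\nu-g\,\mathbf t+o(g).$$

With $\tau:=c_0\gamma\le1$, condition (14) gives

$$\Delta y=\tau(g\,\mathbf t-\nu+\eta),\qquad\|\eta\|\le g/5 .$$

This step has length at most $2\tau g=o(r)$, so the whole segment from $y$ to $y+\Delta y$ lies in $\Omega$. On that segment, $\nabla s=\mathbf t+o(1)$, and the Jacobian of $\nu$ is $I-\mathbf t\mathbf t^\top+o(1)$. For large $s_0$, it follows that

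$$\tfrac12\tau g\le\Delta s\le2\tau g,\qquad\|\nu+\Delta\nu\|\le(1-\tau)g+\tfrac15\tau g+o(\tau g)\le(1-\tau/2)g .$$

Also,

$$g(s+\Delta s)\ge g(s)\big(1-(1+4/\ell)\Delta s/s\big)\ge(1-\tau/2)\,g(s).$$

Thus $\mathcal R$ is invariant. The lower bound on $\Delta s$ forces $s^t:=s(y^t)\to\infty$.

Finally, $\|\Delta y^t\|\ge\frac45\tau g(s^t)$ and $\Delta s^t\le2\tau g(s^t)$. Since $g$ is decreasing,

$$\sum_t\|\Delta y^t\|^\kappa\ge k\tau^{\kappa-1}\sum_tg(s^t)^{\kappa-1}\Delta s^t\ge k\tau^{\kappa-1}\int_{s_0}^\infty g(s)^{\kappa-1}\,ds .$$

The integral diverges by (18). ∎
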